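\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{setspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheoremstyle{break}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\V}{\mathbb V}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ubar}[1]{\underline{#1}}

\begin{document}
\onehalfspacing

\title{On a Short Proof of One-Sidedness for the Generalised Dynamic Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive Gersing's theorem, that the common innovations of the Generalised Dynamic Factor Model (GDFM) lie in the span of current and past observations, from two applications of the Cauchy--Schwarz inequality. The same argument handles zeros on the unit circle and identifies the exact condition on the loadings.
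\end{abstract}

\section{Introduction}

The Generalised Dynamic Factor Model of \citet{fhlr2000} and \citet{fl2001} splits a large panel of time series into a common component, driven by a few shocks, and a weakly correlated idiosyncratic component. The classical construction of the common component uses future observations. For forecasting and impulse response analysis one needs to know that the present and the past suffice, in which case the common component is called \textit{causally subordinated} to the data.

\citet[Theorem 2]{gersing} establishes this for purely non-deterministic common components under a uniform minimum phase condition, and the result underlies the estimator of \citet{gersinglag}. The proof filters the data into a second panel, verifies that this panel has a static factor structure, and applies the principal component theorem of \citet{cr1983}. We know of no other proof at this level of generality.

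This paper gives a proof that needs no second panel, no matrix decompositions and no static factor theory. It uses Parseval's identity, the Cauchy--Schwarz inequality and the fact that the terms of a convergent series tend to zero. We state the minimum phase condition with its causal invertibility clause written out. In \citet{gersing} this clause appears in the surrounding text and in the proof, but not in the displayed inequality, and the theorem is false without it.

Section \ref{sec:idea} outlines the argument. Section \ref{sec:setup} fixes the model, and Section \ref{sec:pnd} discusses innovations and causal invertibility. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}, and then draws two further consequences from its proof: Theorem \ref{thm:zeros} on unit-circle zeros and Theorem \ref{thm:exact} on the exact condition. Section \ref{sec:conclusion} concludes.

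\subsection{The Main Result and Idea of the Proof}\label{sec:idea}

Write the model as
\[
y_{it} = \chi_{it} + \xi_{it} = \ubar k_i(L)\varepsilon_t + \xi_{it}, \qquad i \in \mathbb N,\ t \in \mathbb Z,
\]
where $\varepsilon_t = (\varepsilon_{1t},\dots,\varepsilon_{qt})'$ is the innovation of the common component $(\chi_{it})$. Suppose that infinitely many disjoint blocks of rows $\ubar k_i$ have causal left inverses, all bounded by $1/\delta$. The claim is that $\varepsilon_t$ belongs to $\HH_t(y)$, the closed span of the observations up to time $t$.

Earlier one-sided representations rest on a finite-dimensional factor space \citep{fhlr2005} or on rational loadings \citep{fl2011, fhlz2015, fhlz2017}. The use of causally invertible blocks comes from the latter papers, and \citet{gersing} carries it over to general loadings. These works recover the shocks from the data. We look instead at what the data leave unexplained.

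Let $v$ be orthogonal to $\HH_t(y)$. Its covariances with $\chi_{is}$ and with $\xi_{is}$ then cancel for $s \le t$, so
\[
\sum_{i \in \mathbb N,\, s\le t} |\ip{v}{\chi_{is}}|^2 = \sum_{i \in \mathbb N,\, s\le t} |\ip{v}{\xi_{is}}|^2 .
\]
The right side is finite, because weakly correlated variables satisfy Bessel's inequality up to a constant. On the left side, each of the infinitely many blocks contributes at least $\delta^2|\ip{v}{\varepsilon_{lt}}|^2$. Hence $v$ is orthogonal to $\varepsilon_t$, which proves the claim.

This form of Bessel's inequality is classical \citep[see][]{young1980}. In economics it is familiar as the reason why pricing errors are square-summable in arbitrage pricing theory \citep{cr1983, reisman1988}. We include its proof. Our contribution is to apply it to the orthogonal complement of the observed past.

\section{General Setup}\label{sec:setup}

\subsection{Notation}

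Random variables are elements of the complex Hilbert space of square-integrable, zero-mean variables, with $\ip{u}{v} = \E[u\bar v]$. For a process $x$ of finite or infinite dimension, $\HH_t(x)$ is the closed span of all coordinates of $x_s$, $s\le t$. A vector belongs to a subspace if its coordinates do. We write $x_t^n = (x_{1t},\dots,x_{nt})'$ and normalise spectral densities so that $\V[x_t^n] = (2\pi)^{-1}\int_{-\pi}^{\pi} f_x^n$. For a matrix, $\mu_i$ and $\sigma_i$ are the $i$-th largest eigenvalue and singular value, and $\norm{\cdot} = \sigma_1$.

A square-integrable transfer function is \textit{causal} if it has the form $a(\theta) = \sum_{h\ge0}A(h)e^{-\iota h\theta}$. We then put $\ubar a(z) = \sum_{h \ge 0} A(h)z^h$ on the open unit disc $D$. If $a$ is causal and bounded and the vector process $x$ has a spectral density, the usual filter output is
\begin{equation}\label{eq:filter}
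\ubar a(L)x_t = \lim_{N\to\infty}\sum_{h=0}^{N}\Big(1-\frac hN\Big)A(h)x_{t-h} \qquad\text{in mean square.}
\end{equation}
This follows by dominated convergence, since the Fej\'er means of a bounded function are uniformly bounded and converge to it almost everywhere \citep[Chapter I]{katznelson2004}. For absolutely summable filters the weights $1-h/N$ can be dropped.

\subsection{The Generalised Dynamic Factor Model}

The first two assumptions are those of \citet{gersing}.

\begin{assumption}[Stationarity]\label{A:stat}
For every $n$, the process $(y_t^n)$ is real, zero-mean and weakly stationary, with spectral density $f_y^n$.
\end{assumption}

\begin{assumption}[$q$ Dynamic Factors]\label{A:factor}
For some finite $q$, the function $\sup_n\mu_q(f_y^n)$ is infinite almost everywhere and $\sup_n\mu_{q+1}(f_y^n)$ is essentially bounded.
\end{assumption}

The two components are defined by the representation theorem of \citet{fl2001}. Under A\ref{A:stat} and A\ref{A:factor} there is a unique decomposition $y_{it} = \chi_{it}+\xi_{it}$ with the following properties. The $\chi_{it}$ are square-summable, possibly two-sided, moving averages of a $q$-dimensional orthonormal white noise, with $\sup_n \mu_q(f_\chi^n) = \infty$ almost everywhere. The $\xi_{it}$ are orthogonal to this noise at all leads and lags, and for some $M<\infty$
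\begin{equation}\label{eq:idio}
f_\xi^n \le M I_n \qquad\text{almost everywhere, for all } n.
\end{equation}
As in \citet{gersing}, this decomposition is the setting in which the main theorem is stated. It does not imply one-sidedness, as Example \ref{ex:one} will show.

\section{Common Innovations and Causal Invertibility}\label{sec:pnd}

We take the notion of a purely non-deterministic (PND) panel from \citet[Definition 2]{gersing}.

\begin{assumption}[PND Common Component]\label{A:pnd}
There is an orthonormal white noise $(\varepsilon_t)$ of dimension $q$ such that $\varepsilon_t$ lies in the span of the one-step prediction errors of $\chi_t^n$ for all large $n$, and $\chi_{it} = \ubar k_i(L)\varepsilon_t$ for causal $1\times q$ transfer functions $k_i$.
\end{assumption}

In particular $\HH_t(\chi) = \HH_t(\varepsilon)$. Given pairwise disjoint finite sets $B_1,B_2,\ldots\subset\mathbb N$ of sizes $q_j\ge q$, the \textit{block} $k^{(j)}$ is the $q_j\times q$ matrix with rows $k_i$, $i\in B_j$. The vectors $y_t^{(j)}$, $\chi_t^{(j)}$ and $\xi_t^{(j)}$ are formed in the same way. The sets need not cover $\mathbb N$ and their sizes may be unbounded, so rows can be reordered, stacked and discarded freely.

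Even if every $\chi^{(j)}$ reveals the innovations causally, the observations may fail to do so.

\begin{example}\label{ex:one}
Let $q=1$, let all the variables $\varepsilon_t$ and $\xi_{is}$ be orthonormal, and put $B_j = \{2j-1,2j\}$ and $\ubar k^{(j)}(z) = (2^{-j}, z)'$. That is,
\[
y_{2j-1,t} = 2^{-j}\varepsilon_t+\xi_{2j-1,t}, \qquad y_{2j,t} = \varepsilon_{t-1}+\xi_{2j,t}.
\]
The largest eigenvalue of $f_y^n$ is $1+\sum_{i\le n}|k_i|^2\to\infty$, the others equal one, and $\varepsilon_t = 2\chi_{1t}$. Thus A\ref{A:stat}--A\ref{A:pnd} hold. Every block has $\sigma_1(k^{(j)})>1$ on the unit circle, has no zeros in $\mathbb C$, and has the causal left inverse $(2^j,0)$. Yet
\[
v = \varepsilon_t-\sum_{j\ge1}2^{-j}\xi_{2j-1,t}
\]
is orthogonal to every $y_{is}$ with $s\le t$, while $\ip{v}{\varepsilon_t}=1$. Hence $\varepsilon_t\notin\HH_t(y)$.
\end{example}

A uniform minimum phase condition must therefore control the size of the \textit{causal} inverses.

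\section{One-Sidedness of the Common Shocks}\label{sec:main}

\begin{assumption}[Uniformly Strictly Minimum Phase Blocks]\label{A:phase}
There are $\delta>0$, blocks $(k^{(j)}: j\in\mathbb N)$ and causal $q\times q_j$ transfer functions $a^{(j)}$ such that, for all $j$ and almost everywhere,
\[
a^{(j)}k^{(j)} = I_q \qquad\text{and}\qquad \norm{a^{(j)}}\le 1/\delta .
\]
\end{assumption}

This covers the hypothesis of \citet[Theorem 2]{gersing}. The inequality displayed there is $\sigma_q(k^{(j)})>\delta$ almost everywhere. The minimum phase requirement is that the generalised inverses $(k^{(j)})^\dagger$ are causal, as announced at the start of Section 4 of that paper and used in the first step of the proof. Since $\norm{(k^{(j)})^\dagger} = 1/\sigma_q(k^{(j)})$, A\ref{A:phase} then holds with $a^{(j)} = (k^{(j)})^\dagger$.

Allowing other left inverses is useful for tall blocks. The block $(1-3z,1-2z)'$ discussed by \citet{gersing} has the constant left inverse $(-2,3)$, whereas its generalised inverse $(z-3,z-2)/(15z-5z^2-5)$ has a pole in $D$.

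One might prefer a condition phrased in terms of zeros only. For square blocks, $\sigma_q(\ubar k^{(j)}(z))>\delta$ on $D$ implies A\ref{A:phase}, because the inverses are then analytic and bounded by $1/\delta$. For tall blocks even this bound does not imply one-sidedness; see Appendix \ref{app}.

\begin{theorem}[\citealp{gersing}]\label{thm:main}
Under A\ref{A:stat}--A\ref{A:phase}, we have $\varepsilon_t\in\HH_t(y)$ for all $t$. Consequently $\chi_{it}\in\HH_t(y)$ for all $i$ and $t$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t$, a coordinate $l\le q$ and a variable $v\perp\HH_t(y)$. Put $c_{is} = \ip{v}{\xi_{is}}$, so that $\ip{v}{\chi_{is}} = -c_{is}$ for $s\le t$.

For a finite set $F$ of pairs $(i,s)$, Parseval's identity and \eqref{eq:idio} bound the variance of $\sum_F c_{is}\xi_{is}$ by $M\sum_F|c_{is}|^2$. By Cauchy--Schwarz,
\[
\sum_F|c_{is}|^2 = \Big\langle v,\sum_F c_{is}\xi_{is}\Big\rangle \le \norm{v}\Big(M\sum_F|c_{is}|^2\Big)^{1/2},
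\]
and as $F$ is arbitrary,
\begin{equation}\label{eq:upper}
\sum_{i,s}|c_{is}|^2\le M\norm{v}^2 .
\end{equation}

By A\ref{A:phase}, $\varepsilon_{lt}$ is obtained by applying row $l$ of the causal filter $\ubar a^{(j)}(L)$ to $\chi_t^{(j)}$. By Parseval's identity, the squared moduli of the coefficients of this row sum to at most $\delta^{-2}$. Taking inner products with $v$ in \eqref{eq:filter} and using Cauchy--Schwarz again, we get
\begin{equation}\label{eq:lower}
\delta^2\,|\ip{v}{\varepsilon_{lt}}|^2\le\sum_{i\in B_j,\ s\le t}|c_{is}|^2 \qquad\text{for every } j.
\end{equation}

The sets $B_j$ are disjoint, so by \eqref{eq:upper} the right side tends to zero as $j\to\infty$. Thus $\varepsilon_{lt}$ is orthogonal to every $v\perp\HH_t(y)$. Since $\HH_t(y)$ is closed, it contains $\varepsilon_{lt}$. Finally, $\chi_{it}\in\HH_t(\varepsilon)\subset\HH_t(y)$.
\end{proof}

\begin{remark}[Constructive form]\label{rem:average}
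The argument has a constructive counterpart, which is also a complete proof and gives a rate. Put
\[
\hat\varepsilon_t^{\,J} = \frac1J\sum_{j=1}^J\ubar a^{(j)}(L)y_t^{(j)}\in\HH_t(y).
\]
The error $\hat\varepsilon_t^{\,J}-\varepsilon_t$ is the filter $b = J^{-1}(a^{(1)},\dots,a^{(J)})$ applied to the stack of $\xi_t^{(1)},\dots,\xi_t^{(J)}$. By \eqref{eq:idio} and A\ref{A:phase},
\[
\V\big[\hat\varepsilon_t^{\,J}-\varepsilon_t\big]\le\frac{M}{2\pi}\int_{-\pi}^{\pi}bb^*\le\frac{M}{J\delta^2}\,I_q\longrightarrow0 .
\]
This form is closer to earlier work. Such averages annihilate idiosyncratic components by \citet{fl2001}, the filtered blocks make up the second panel of \citet{gersing}, and that paper uses a plain average in the special case $\ubar k_i(L) = 1-L$.
\end{remark}

We turn to zeros on the unit circle. \citet{gersing} factors them out of each block as a scalar polynomial and obtains one-sidedness provided that some aggregate of the filtered panel has innovations $(\varepsilon_t)$. The existence of that aggregate is left open in general. If the polynomials have bounded degree, the proof above gives one-sidedness without this proviso, and the zeros may vary from block to block. Let $S$ denote the shift $(S\gamma)_h = \gamma_{h+1}$ on square-summable sequences $(\gamma_h: h\ge0)$.

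\begin{theorem}\label{thm:zeros}
Theorem \ref{thm:main} remains true if the identity in A\ref{A:phase} is replaced by $a^{(j)}k^{(j)} = g_jI_q$, where $\ubar g_j(z) = \prod_{r=1}^d(1-\lambda_{jr}z)$, all $|\lambda_{jr}|\le1$, and $d$ does not depend on $j$.
\end{theorem}

This includes $\ubar k_i(L) = 1-L$ and $\ubar k_i(L) = 1-(1-1/i)L$, the two examples named in \citet{gersing} as violating the strict minimum phase condition.

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
Let $v\perp\HH_t(y)$. The sequence $\gamma_h = \ip{\varepsilon_{l,t-h}}{v}$, $h \ge 0$, is square-summable. Inequality \eqref{eq:lower} now holds with $\ubar g_j(L)\varepsilon_{l,t-h}$ in place of $\varepsilon_{lt}$, so $(\ubar g_j(S)\gamma)_h\to0$ as $j \to \infty$ for each $h$. Along a subsequence, $\lambda_{jr}\to\lambda_r$ for all $r$, and therefore $\prod_{r=1}^d(1-\lambda_rS)\gamma=0$. Each factor is injective: $x = \lambda_rSx$ makes $|x_h|$ non-decreasing, which for a square-summable sequence forces $x=0$. Hence $\gamma_0=0$, and we conclude as before.
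\end{proof}

The blocks serve only to make a series diverge. This divergence is the exact condition on the loadings.

\begin{theorem}\label{thm:exact}
Under A\ref{A:stat}--A\ref{A:pnd}, we have $\varepsilon_t\in\HH_t(y)$ for all $t$ if
\begin{equation}\label{eq:exact}
\sum_{i\in\mathbb N,\ s\le t}|\ip{w}{\chi_{is}}|^2=\infty \qquad\text{for all $t$ and all non-zero } w\in\HH_t(\varepsilon).
\end{equation}
If there is $m>0$ with $f_\xi^n\ge mI_n$ almost everywhere for all $n$, then \eqref{eq:exact} is also necessary.
\end{theorem}

Condition \eqref{eq:exact} depends only on $(k_i)$. Since $(\xi_{it})$ may be orthonormal, any assumption on the loadings alone that guarantees one-sidedness implies \eqref{eq:exact}.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $v\perp\HH_t(y)$ and let $w$ be its projection onto $\HH_t(\varepsilon)$. For $s\le t$ we have $\ip{w}{\chi_{is}} = \ip{v}{\chi_{is}} = -\ip{v}{\xi_{is}}$. These numbers are square-summable by \eqref{eq:upper}, whose proof did not use A\ref{A:phase}. So \eqref{eq:exact} gives $w=0$, and hence $\HH_t(\varepsilon)\subset\HH_t(y)$.

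Conversely, let the series be finite for some $t$ and some non-zero $w \in \HH_t(\varepsilon)$. Finite sums over $s\le t$ satisfy $\norm{\sum\alpha_{is}\xi_{is}}^2\ge m\sum|\alpha_{is}|^2$, so the linear functional $\sum\alpha_{is}\xi_{is}\mapsto\sum\alpha_{is}\ip{\chi_{is}}{w}$ is well defined and bounded. By the Riesz representation theorem there is $u\in\HH_t(\xi)$ with $\ip{\xi_{is}}{u} = \ip{\chi_{is}}{w}$ for all $i$ and $s\le t$. As $\HH_t(\xi)\perp\HH_t(\varepsilon)$, the variable $w-u$ is orthogonal to $\HH_t(y)$ but not to $w$. Thus $\HH_t(\varepsilon)\not\subset\HH_t(y)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A variable that is orthogonal to the observed past has square-summable covariances with the past of the common component. Infinitely many uniformly invertible blocks make this impossible unless the variable is also orthogonal to the current and past common shocks. This observation proves the one-sidedness theorem without static factor theory. When the idiosyncratic spectrum is bounded below, it also accounts for every case in which one-sidedness fails.

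\appendix

\section{Tall Blocks Bounded Below on the Disc}\label{app}

This appendix concerns only the formulation of A\ref{A:phase} and is not used in the proofs. It shows that A\ref{A:phase} cannot be replaced by a uniform lower bound on $\sigma_q(\ubar k^{(j)}(z))$ over the closed disc.

\begin{example}\label{ex:two}
Take $q=1$ and $\varepsilon_t$, $\xi_{is}$ orthonormal as in Example \ref{ex:one}. Put $d_0=0$ and $d_j = d_{j-1}+n_j$, where $n_j = \lceil(d_{j-1}+1)\log_2(2\cdot j!)\rceil$, and let
\[
\ubar k^{(j)}(z) = \big(1-j!\,z^{n_j},\ \ j!\,z^{d_j+1}\big)'.
\]
If $j!\,|z|^{n_j}\le1/2$, the first entry has modulus at least $1/2$. Otherwise the choice of $n_j$ gives $|z|^{d_{j-1}+1}>1/2$, and the second entry has modulus above $1/4$. Hence $\sigma_1(\ubar k^{(j)}(z))>1/4$ for all $j$ and $z$, and A\ref{A:stat} and A\ref{A:factor} follow as in Example \ref{ex:one}. The first block is $(1-z,z^2)'$ with left inverse $(1+z,1)$, which gives A\ref{A:pnd}.

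Identify power series with their coefficient sequences, under the $\ell^2$ norm. Let $p_0=1$ and $p_j = (1+z^{n_j}/j!)\,p_{j-1}$, a polynomial of degree $d_j$. Then $\norm{p_j}\le C:=\prod_{r\ge1}(1+1/r!)$ and $\norm{p_j-p_{j-1}}\le C/j!$. So $p_j$ converges to some $\gamma$ with $\gamma_0=1$ and $\norm{\gamma-p_j}\le2C/(j+1)!$. We have $S^{d_j+1}p_j=0$ and, since $n_j>d_{j-1}$, also $j!\,S^{n_j}p_j = p_{j-1}$. Therefore
\begin{align*}
(1-j!\,S^{n_j})\gamma &= (\gamma-p_{j-1})-j!\,S^{n_j}(\gamma-p_j),\\
j!\,S^{d_j+1}\gamma &= j!\,S^{d_j+1}(\gamma-p_j),
\end{align*}
and both sequences have norm at most $4C/j$. For $w = \sum_{h\ge0}\gamma_h\varepsilon_{t-h}\neq0$, the series in \eqref{eq:exact} equals
\[
\sum_{i}\norm{\ubar k_i(S)\gamma}^2\le\sum_j 32\,C^2/j^2<\infty .
\]
By Theorem \ref{thm:exact}, the innovations are not causally subordinated to $(y_{it})$.
\end{example}

\end{document}
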